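# Classifying Contracts in Boolean Separation Logic via Unique Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disjunction-free formulae of boolean separation logic (BSL) have unique footprints, and therefore a polynomial quantifier-free translation to SMT. We determine how far this extends when disjunctions are confined to a fixed finite library of *contracts*, i.e., BSL formulae used as additional atoms. If some separating conjunction of atoms splits some heap in two ways, satisfiability is PSPACE-complete. The lower bound holds for arbitrary predicates, including possibly cyclic lists and one fixed septraction. If splits are unique, satisfiability is complete for $\mathsf{NP}^A$ for some $A\in\mathsf{UP}$. Our main construction shows that every such class occurs, already for list-free contracts with one disjunction each. Hence unique splits guarantee a polynomial quantifier-free translation if and only if $\mathsf{UP}\subseteq\mathsf{coNP}$. Finally, unless $\mathsf{NP}=\mathsf{PSPACE}$, it is undecidable whether a given library has such a translation.

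## 1 Introduction

Separation logic (SL) describes a heap by cutting it into disjoint parts. A solver that translates SL to SMT must either quantify over the possible cuts or know where to cut. Efficient translations do the latter, using the *unique footprint property* (UFP): a formula holds on at most one sub-heap of any heap [13, 16].

Dacík, Rogalewicz, Vojnar, and Zuleger [7] went beyond UFP with *boolean separation logic* (BSL). It nests separating conjunctions, conjunctions, disjunctions, and guarded negations over pointers and three kinds of lists. Without disjunctions, their footprint enumeration puts satisfiability in NP [7, Theorem 4]. With them, satisfiability is PSPACE-hard [7, Theorem 5].

One of their motivations lies between these two results. In symbolic execution, disjunctions come from the contracts of a fixed set of functions, instantiated many times. Consider three contracts with one disjunction each:

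$$\begin{aligned}
\mathsf{malloc}(x,f)&\triangleq x\mapsto f\ \lor\ (x=\mathsf{nil}\land\mathsf{emp}),\\
\mathsf{maybe}(x)&\triangleq x\mapsto\mathsf{nil}\ \lor\ \mathsf{emp},\\
\mathsf{handle}(x,y)&\triangleq y\mapsto\mathsf{nil}\ast(x\mapsto y\ \lor\ \mathsf{emp}).
\end{aligned}$$

The first has UFP. The second drives the PSPACE-hardness proof of [7]. The third lacks UFP too, but it is harmless, because the optional cell points to its only possible owner. In this paper, we ask which libraries of contracts preserve the NP bound, and what happens for the others.

*Contributions.* Let $\mathsf{SAT}(\Gamma)$ be the satisfiability problem for disjunction-free formulae with additional atoms from a fixed finite library $\Gamma$. Call $\Gamma$ *ambiguous* if some separating conjunction of atoms splits some heap in two ways.

1. Every ambiguous library of predicates makes $\mathsf{SAT}(\Gamma)$ PSPACE-hard (Theorem 1). This covers one fixed septraction, a connective that [7] proposes as future work.
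2. For contracts, $\mathsf{SAT}(\Gamma)$ is in PSPACE. In the unambiguous case, it is $\mathsf{NP}^A$-complete for an explicit $A\in\mathsf{UP}$ (Theorem 2).
3. Ambiguity is undecidable, even among libraries of contracts for which it separates NP-completeness from PSPACE-completeness (Theorem 3).
4. For every $A\in\mathsf{UP}$, some unambiguous library of contracts makes $\mathsf{SAT}(\Gamma)$ complete for $\mathsf{NP}^A$ (Theorem 4).

The last result is the main one. Its contracts use no lists and have at most two footprints, whereas one footprint guarantees NP. The difficulty is that splits must be unique in *all* heaps, including malformed ones and those encoding only a part of a computation.

*Related work.* UFP is the notion of precision of O'Hearn, Yang, and Reynolds [14]. PSPACE-hardness with unguarded negation is due to Calcagno, Yang, and O'Hearn [5]. Theorem 1 generalises their reduction, in the guarded form given in [7], from one gadget to any ambiguous library. PSPACE upper bounds for logics with singly-linked lists appear in [8, 15]. Syntactic determinism conditions are known to lower the complexity of model checking [4] and entailment [9] for symbolic heaps. The solver of [7] has since been extended to user-defined predicates [3]. We know of no earlier classification for fixed libraries.

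Our notion of ambiguity resembles unique decipherability of polyomino codes, which is undecidable [1]. Showing that a family of fixed-template problems realises all of a complexity class follows the example of Feder and Vardi [10]. We borrow from Jeandel and Vanier [12] the use of an aperiodic background to cut periodic tilings into finite rectangles.

## 2 Preliminaries

*Complexity.* $\mathsf{UP}$ consists of the languages accepted by nondeterministic polynomial-time machines with at most one accepting run per input [17]. Completeness refers to polynomial-time many-one reductions. A *polynomial translation* is a polynomial-time reduction to a satisfiability problem in NP, such as that of the quantifier-free theories used in [7]. A problem has one iff it is in NP.

*Wang tiles.* A Wang tile has west, east, south, and north colours, denoted $\mathsf{in}_1,\mathsf{out}_1,\mathsf{in}_2,\mathsf{out}_2$. In a tiling, touching colours agree. A tiling of $\mathbb Z^2$ is *periodic* if it is lifted from a torus $\mathbb Z_a\times\mathbb Z_b$. We use two classical facts:

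- Some finite tile set tiles the plane but has no periodic tiling [2].
- It is undecidable whether a finite tile set has a periodic tiling [11].

## 3 Separation Logic

*Syntax.* We follow [7]. The *built-in atoms* are $x=y$, $x\neq y$, three kinds of points-to atoms, $\mathsf{sls}(x,y)$, $\mathsf{dls}(x,y,x',y')$, and $\mathsf{nls}(x,y,z)$. BSL formulae combine them by $\ast$, $\land$, $\lor$, and the guarded negation $\varphi\land\neg\psi$.

*Memory model.* A model $(s,h)$ consists of a stack $s$, mapping variables to locations, and a finite heap $h$. The variable $\mathsf{nil}$ denotes a fixed unallocated location. An allocated location is a *cell* of one of three kinds: an SLL cell has the field $\mathsf{next}$, a DLL cell has $\mathsf{next}$ and $\mathsf{prev}$, and an NLL cell has $\mathsf{next}$ and $\mathsf{top}$. We write $x\mapsto u$ for SLL cells and $x\mapsto\langle u,v\rangle$ for DLL cells. As in the formal semantics of [7], the sorts of variables restrict the syntax but not the stack.

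*Semantics.* (Dis)equalities require the heap to be empty, so $\mathsf{emp}\triangleq(\mathsf{nil}=\mathsf{nil})$. A points-to atom describes exactly one cell, and the connectives are standard. The list atoms describe the following heaps.

- $\mathsf{sls}(x,y)$: a possibly empty sequence of distinct SLL cells other than $y$, leading from $x$ to $y$ by $\mathsf{next}$.
- $\mathsf{dls}(x,y,x',y')$: such a sequence of DLL cells. If it is empty, $x'=y'$. Otherwise, its last cell is $x'$, and $\mathsf{prev}$ leads back through the sequence to $y'$, which lies outside it. (Fig. 1 of [7] requires only $y'\ne x'$ here. Our proofs cover both readings.)
- $\mathsf{nls}(x,y,z)$: such a sequence of NLL cells linked by $\mathsf{top}$, together with disjoint *inner* SLL segments from their $\mathsf{next}$-successors to $z$.

*Footprints.* In a given model, $\mathsf{FP}(\psi)=\{F\subseteq\mathrm{dom}(h)\mid(s,h|_F)\models\psi\}$. A built-in atom has at most one footprint, found by following pointers. By induction, every footprint of a BSL formula is a disjoint union of footprints of its atoms. In particular, it is reachable from the variables of the formula.

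*Libraries.* A *predicate* is any relation between argument tuples and heaps that is invariant under permutations of locations fixing $\mathsf{nil}$. A *contract* is a predicate defined by a BSL formula whose variables are its parameters. A *library* $\Gamma$ is a finite set of predicates. From now on, atoms are built-in atoms and instances of predicates of $\Gamma$, and a *symbolic heap* is a separating conjunction of atoms. We study two problems:

- $\mathsf{SAT}(\Gamma)$: is a given formula, built from atoms by $\ast$, $\land$, and $\land\neg$, satisfiable?
- $\mathsf{MC}(\Gamma)$: does a given model satisfy a given symbolic heap?

*Small models.* Our upper bounds need the small-model property of [7] in the following form.

**Lemma 1.** *A satisfiable BSL formula with $n$ variables has a model with at most $8n$ cells.*

We prove it directly, since the constant in [7, Theorem 2] is slightly too small for DLLs (see Appendix A). All proofs omitted from the main text are in the appendices.

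## 4 Unique Decompositions

**Definition 1.** A *decomposition* of $(s,h)$ for a symbolic heap $\alpha_1\ast\dots\ast\alpha_k$ is a tuple of pairwise disjoint sets $F_i\in\mathsf{FP}(\alpha_i)$ with union $\mathrm{dom}(h)$. A library is *ambiguous* if some model has two decompositions for some symbolic heap.

### 4.1 Ambiguous Libraries

Guarded negation can isolate any two footprints of a formula in a known model. One ambiguous heap therefore provides a reusable boolean variable, however the predicates behave elsewhere.

**Theorem 1.** *If $\Gamma$ is an ambiguous library of arbitrary predicates, then $\mathsf{SAT}(\Gamma)$ is PSPACE-hard.*

The following criterion often turns a failure of UFP into ambiguity.

**Lemma 2.** *Suppose that an atom has footprints $F\neq F'$ in some model, and no cell of their symmetric difference points into $F\cap F'$. Then the library is ambiguous.*

*Examples.* Lemma 2 applies whenever $F=\emptyset$, which gives PSPACE-hardness in two natural cases.

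First, drop the disequality from the inductive definition of $\mathsf{sls}$, which yields the possibly cyclic segments of [6]. A segment from $x$ to $x$ then holds on both the empty heap and a self-loop.

Second, recall that a septraction $\varphi\mathbin{-\!\circledast}\psi$ holds on $h$ if $h\uplus h'\models\psi$ for some $h'\models\varphi$. Consider the single predicate
$$\bigl(\mathsf{sls}(a,u)\ast\mathsf{sls}(b,v)\bigr)\mathbin{-\!\circledast}\bigl(\mathsf{sls}(a,v)\ast\mathsf{sls}(b,u)\bigr).$$
For distinct non-nil arguments, it holds on the empty heap, by $h'=\{a\mapsto u,b\mapsto u,u\mapsto v\}$. It also holds on $\{u\mapsto v,v\mapsto u\}$, by $h'=\{a\mapsto u,b\mapsto v\}$.

### 4.2 Unambiguous Libraries

Without ambiguity, each separating conjunction has only one split worth checking. A solver can guess this split when it exists. Under a negation, it may instead have to certify that there is none. This is the only obstacle to membership in NP.

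**Theorem 2.** *Let $\Gamma$ be a library of contracts. Then $\mathsf{SAT}(\Gamma)\in\mathsf{PSPACE}$. If $\Gamma$ is unambiguous, then $\mathsf{MC}(\Gamma)\in\mathsf{UP}$, and $\mathsf{SAT}(\Gamma)$ is $\mathsf{NP}^{\mathsf{MC}(\Gamma)}$-complete.*

For $A\in\mathsf{NP}$, we have $\mathsf{NP}^A=\mathsf{NP}$ iff $A\in\mathsf{coNP}$. This gives the exact range of the NP bound.

**Corollary 1.** *Assume $\mathsf{NP}\ne\mathsf{PSPACE}$. For a library $\Gamma$ of contracts, $\mathsf{SAT}(\Gamma)$ has a polynomial translation iff $\Gamma$ is unambiguous and $\mathsf{MC}(\Gamma)\in\mathsf{coNP}$.*

The library $\{\mathsf{malloc},\mathsf{handle}\}$ qualifies. After removing the unique footprints and the mandatory cells of $\mathsf{handle}$, each remaining cell names its only possible owner, so $\mathsf{MC}$ is in P.

## 5 Tiling-Based Construction of Libraries

In this section, we construct libraries with a prescribed complexity. All contracts will be *keyed*, i.e., of the form
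$$k\mapsto\langle\mathsf{nil},\mathsf{nil}\rangle\ast(\beta\lor\mathsf{emp}),$$
where $\beta$ is a separating conjunction of points-to atoms. We call the cell $k$ the *key*. An instance is *active* in a decomposition if it uses $\beta$.

### 5.1 Encoding Tilings in the Heap

A *tile system* is a finite set $T$ with a labelling $\lambda:T\to\Lambda$ and colours $\mathsf{in}_d,\mathsf{out}_d:T\to C$ for $d=1,2,3$, where $\Lambda$ and $C$ are finite.

**Definition 2.** A *board* consists of

- a finite set $P$ of positions, with labels $\ell:P\to\Lambda$;
- partial injections $\sigma_1,\sigma_2,\sigma_3$ on $P$, with $\sigma_1\sigma_2p=\sigma_2\sigma_1p$ whenever both sides are defined;
- a *boundary colour* for each pair $(p,d)$ such that $\sigma_dp$ is undefined.

The board is *total* if all $\sigma_d$ are total. A *tiling* is a map $\tau:P\to T$ with $\lambda\circ\tau=\ell$ such that $\mathsf{out}_d(\tau(p))$ equals $\mathsf{in}_d(\tau(\sigma_dp))$ if $\sigma_dp$ is defined, and the boundary colour otherwise.

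*Records.* A *record* with address $x_1$ and payload $v_1,\dots,v_r$ is a heap
$$x_1\mapsto\langle x_2,v_1\rangle\ast x_2\mapsto\langle x_3,v_2\rangle\ast\dots\ast x_r\mapsto\langle\mathsf{nil},v_r\rangle.$$
We use *selectors*, of types $\mathsf{sel}_a$ for $a\in\Lambda$, and *tokens*, of types $\mathsf{tok}_{d,c}$ for $d\in\{1,2,3\}$ and $c\in C$. Different types have different fixed lengths, and payloads are padded with $\mathsf{nil}$. A type applied to a payload denotes the formula above, with new parameters for the cells.

A selector with address $x$ represents a position. It stores a key address $k_t$ for every $t\in T$, successors $y_1,y_2,y_3$, predecessors $w_1,w_2,w_3$, and a diagonal neighbour $z$. These define its outgoing and incoming payloads:
$$\begin{array}{lll}
o_1=(x,y_1,z),& o_2=(x,y_2,z),& o_3=(x,y_3,\mathsf{nil}),\\
i_1=(w_1,x,y_2),& i_2=(w_2,x,y_1),& i_3=(w_3,x,\mathsf{nil}).
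\end{array}$$

*Contracts.* For each $t\in T$, the library $\Gamma_T$ contains $\gamma_t\triangleq k_t\mapsto\langle\mathsf{nil},\mathsf{nil}\rangle\ast(\beta_t\lor\mathsf{emp})$, where
$$\beta_t\triangleq\mathsf{sel}_{\lambda(t)}(\bar k,\bar y,\bar w,z)\ \ast\ \mathop{\ast}_{d=1,2,3}\Bigl(\mathsf{tok}_{d,\mathsf{out}_d(t)}(o_d)\ \ast\mathop{\ast}_{c\ne\mathsf{in}_d(t)}\mathsf{tok}_{d,c}(i_d)\Bigr).$$
An active instance takes the outgoing token of its own colour, and the incoming tokens of all colours but its own. Two neighbours thus share out a full set of tokens exactly when their colours agree.

**Lemma 3 (Boards to heaps).** *From a total board, one can compute in polynomial time a symbolic heap over $\Gamma_T$ and a model whose decompositions are in bijection with the tilings of the board.*

The converse must hold for arbitrary heaps and arbitrary aliasing of arguments.

**Lemma 4 (Heaps to boards).** *Given a symbolic heap over $\Gamma_T$ and a model, one can in polynomial time either conclude that there is no decomposition, or compute a board with the following property. Every decomposition induces a tiling of the board, and can be recovered from this tiling in polynomial time.*

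Call a position $p$ *closed* if every word in $\sigma_1,\sigma_2$ is defined at $p$, and *open* otherwise. If $p$ is closed, then $\sigma_1$ and $\sigma_2$ are commuting permutations of its finite orbit. The map $(i,j)\mapsto\sigma_1^i\sigma_2^jp$ then factors through a torus with sides at most $|P|$, which we call the *torus of $p$*. Labels and tilings of the board pull back to it.

### 5.2 Undecidability

**Theorem 3.** *From a finite set $W$ of Wang tiles, one can compute a library $\Gamma$ of keyed contracts such that:*

1. *if $W$ has a periodic tiling, then $\Gamma$ is ambiguous and $\mathsf{SAT}(\Gamma)$ is PSPACE-complete;*
2. *otherwise, $\Gamma$ is unambiguous and $\mathsf{SAT}(\Gamma)$ is NP-complete.*

*Hence ambiguity is undecidable. Unless $\mathsf{NP}=\mathsf{PSPACE}$, so is the existence of a polynomial translation.*

*Proof.* Let $T=W\times\{0,1\}$ and $\Gamma=\Gamma_T$. The tile $(a,b)$ has label $a$. In directions 1 and 2, its colours are those of $a$, paired with $b$. Direction 3 uses one fixed colour.

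A torus tiled by $W$ gives a total board with $\sigma_3=\mathrm{id}$. This board has two tilings, with $b\equiv0$ and with $b\equiv1$. Lemma 3 and Theorems 1 and 2 give the first claim.

Now suppose that $W$ has no periodic tiling. Then all positions of a board that has a tiling are open. The bit $b$ is constant along $\sigma_1$ and $\sigma_2$, so at each position it can be read from a reachable boundary colour. This leaves one candidate tiling, computable in polynomial time. By Lemma 4, $\Gamma$ is unambiguous, and $\mathsf{MC}(\Gamma)\in\mathsf P$ since we need only test one candidate decomposition. Theorem 2 gives the second claim. ∎

### 5.3 Realising Every Language in UP

We start with two tile sets that behave well on tori. The first computes, and the second marks a position.

**Lemma 5.** *For each $A\in\mathsf{UP}$, there are a finite Wang tile set $T_0$ with a labelling $\lambda_0$, and a finite Wang tile set $T_1$ with some tiles designated as* crossings, *such that:*

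1. *Two tilings of a torus by $T_0$ with the same labels are equal.*
2. *From a word $w$, one can compute in polynomial time $N\ge2$ and a labelling $\pi_w$ of $\mathbb Z_N^2$ that belongs to a $T_0$-tiling iff $w\in A$.*
3. *Some nondeterministic polynomial-time algorithm with oracle $A$, given a labelled torus, has a non-aborting branch. Every such branch returns the $T_0$-tiling with these labels, or correctly reports that none exists.*
4. *Every $T_1$-tiling of a torus contains a crossing. For $N\geq2$, one can compute in time polynomial in $N$ a $T_1$-tiling $f_N$ of $\mathbb Z_N^2$ whose only crossing is at the origin.*

The set $T_0$ alone does not suffice. A board may contain a fragment of a computation with two fillings that agree on its boundary. To exclude this, we use one copy of the entire computation *for each of its cells*, and spread the value of that cell over its copy. A change of any cell then changes every position of some copy. A boundary would reveal such a change, so that copy would have to be a torus, where the computation is unique.

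**Theorem 4.** *For every $A\in\mathsf{UP}$, there is an unambiguous library $\Gamma$ of keyed contracts such that $A$ reduces to $\mathsf{MC}(\Gamma)$ and $\mathsf{SAT}(\Gamma)$ is $\mathsf{NP}^A$-complete.*

*Proof.* Let $\Gamma=\Gamma_T$ for
$$T=\{(a,f,b)\in T_0\times T_1\times T_0\mid b=a\text{ if }f\text{ is a crossing}\}.$$
The label of $(a,f,b)$ is $(\lambda_0(a),f)$. Each of its colours in directions 1 and 2 is the triple of the corresponding colour of $a$, that of $f$, and the tile $b$. In direction 3, we set $\mathsf{out}_3=a$ and $\mathsf{in}_3=b$.

*Unambiguity.* We show that any board determines all components of any of its tilings.

- The component $f$ is a part of the label.
- The component $b$ is constant along $\sigma_1$ and $\sigma_2$. At an open position, it can therefore be read from a reachable boundary colour.
- If $p$ is closed, the components $a$ and $f$ tile the torus of $p$. By Lemma 5(1), the labels determine $a$ on this torus. By Lemma 5(4), the torus contains a crossing, where $b=a$. This determines $b$ at $p$.
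- Now $b$ is known everywhere. The component $a$ at $p$ equals $b$ at $\sigma_3p$ if this is defined, and the boundary colour of $(p,3)$ otherwise.

So every board has at most one tiling, and $\Gamma$ is unambiguous by Lemma 4.

*Upper bound.* With Lemmas 4 and 5(3), these steps form a nondeterministic polynomial-time algorithm with oracle $A$. It either finds that no decomposition exists or produces the only candidate, which it then tests. Thus the complement of $\mathsf{MC}(\Gamma)$ is in $\mathsf{NP}^A$. As $\mathsf{MC}(\Gamma)\in\mathsf{NP}$, we get $\mathsf{NP}^{\mathsf{MC}(\Gamma)}\subseteq\mathsf{NP}^A$.

*Lower bound.* Given $w$, take $N$ and $\pi_w$ from Lemma 5(2). Define a total board on $\mathbb Z_N^2\times\mathbb Z_N^2$, in which $(g,g')$ is the cell $g'$ of the copy $g$. The maps $\sigma_1,\sigma_2$ shift $g'$ by the unit vectors, and
$$\sigma_3(g,g')=(g',g),\qquad\ell(g,g')=\bigl(\pi_w(g'),f_N(g'-g)\bigr).$$
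If $\tau_0$ is a $T_0$-tiling with labels $\pi_w$, then
$$\tau(g,g')=\bigl(\tau_0(g'),\,f_N(g'-g),\,\tau_0(g)\bigr)$$
tiles the board. Indeed, crossings occur only for $g=g'$, and $\mathsf{out}_3(\tau(g,g'))=\tau_0(g')=\mathsf{in}_3(\tau(g',g))$. Conversely, a tiling of the board restricts on any copy to a $T_0$-tiling with labels $\pi_w$.

By Lemma 3, $A$ reduces to $\mathsf{MC}(\Gamma)$. Hence $\mathsf{NP}^{\mathsf{MC}(\Gamma)}=\mathsf{NP}^A$, and Theorem 2 applies. ∎

Theorems 1, 2, and 4, with the ambiguous library $\{\mathsf{maybe}\}$, give the classification.

**Corollary 2.** *Up to polynomial-time equivalence, the problems $\mathsf{SAT}(\Gamma)$ for libraries of contracts are exactly the complete problems of $\mathsf{PSPACE}$ and of the classes $\mathsf{NP}^A$ with $A\in\mathsf{UP}$. All unambiguous libraries of contracts have polynomial translations iff $\mathsf{UP}\subseteq\mathsf{coNP}$.*

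## 6 Conclusions and Future Work

We have classified the extensions of disjunction-free BSL by finitely many contracts. Since $\mathsf{NP}^{\mathsf{UP}}\subseteq\Sigma_2^p$, unambiguous libraries always reduce to quantified boolean formulae with the prefix $\exists\forall$. For ambiguous libraries, no fixed number of alternations suffices unless PSPACE equals the polynomial hierarchy.

For predicates not definable in BSL, we have proved only the lower bound. Also, the libraries of Section 5 are artificial. It would be useful to find decidable criteria for unambiguity that cover the contracts arising in program analysis.

## A Proof of the Small-Model Property

*Proof (Lemma 1).* Take a model $(s,h)$ with the fewest cells, with $s$ restricted to the variables of the formula and $\mathsf{nil}$. Call a location *named* if it is in the image of $s$, and *anonymous* otherwise. The heap is a disjoint union of footprints of built-in atoms, which we call *blocks*. Pointers leaving a block have named targets, so an anonymous cell is pointed to only by its neighbours in its block.

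Call an NLL cell *plain* if it and all cells of its inner list are anonymous. Suppose that a block contains

1. two consecutive anonymous SLL cells or DLL cells $e,e'$, or
2. three consecutive plain cells $e_0,e,e'$.

Let $R$ consist of $e'$ and, in case 2, its inner list. Obtain $h'$ by deleting $R$ and linking $e$ to the successor of $e'$, in both directions for a DLL.

Consider a footprint of an atom in $h$. It starts at a named cell and stops only at named locations, so it contains all or none of $R\cup\{e\}$. In a DLL, the successor of $e'$ has an anonymous $\mathsf{prev}$ in both heaps, so it occurs in such a footprint only together with $e$. Footprints of atoms that avoid $e$ are therefore the same in $h$ and $h'$.

In case 1, a footprint containing $e$ is a list, and deleting or reinserting $e'$ preserves the atom. In case 2, it belongs to an $\mathsf{nls}$ atom and contains $e_0$ too. The inner lists of $e_0$ and $e$ first meet a named location at the inner sink $z$ of their block. By disjointness, the inner sink of the atom must equal $z$. So deleting or reinserting $R$ again preserves the atom.

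Thus $F\mapsto F\setminus R$ is a bijection between the footprints of each atom in $h$ and in $h'$. It is also an isomorphism from the boolean algebra of sets containing all or none of $R\cup\{e\}$ onto the subsets of $\mathrm{dom}(h')$. By induction, it is a bijection on the footprints of every formula over these variables. This contradicts minimality.

Consequently, neither case occurs. There are at most $n$ non-plain NLL cells, and each NLL block starts with one, so there are at most $3n$ NLL cells. At most $n$ other cells are named. Each remaining cell is the $\mathsf{next}$-successor of one of these at most $4n$ cells. ∎

*Remark.* For five DLL variables, [7, Theorem 2] allows eight locations including $\mathsf{nil}$. Let $\mathsf{dls}_{\ge3}$ be the formula of [7] for segments of at least three cells, and let
$$\delta\triangleq\mathsf{dls}_{\ge3}(x,y,x',\mathsf{nil})\land\neg\bigl(x\mapsto\langle u,\mathsf{nil}\rangle\ast\mathsf{dls}(u,y,x',x)\bigr)\land\neg\bigl(\mathsf{dls}(x,x',u,\mathsf{nil})\ast x'\mapsto\langle y,u\rangle\bigr).$$
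Consider $\bigl(\delta\ast\mathsf{dls}_{\ge3}(y,u,w,x')\ast u\ne x\ast u\ne x'\bigr)\land\neg\,\mathsf{dls}(x,u,w,\mathsf{nil})$. The last negation forces $u$ into the first segment, where it is neither an end nor adjacent to one. The formula is satisfiable, but needs $5+3$ cells, and hence nine locations.

## B Complexity of Satisfiability

*Proof (Theorem 1).* Take a heap with domain $G$ and two decompositions. Let $L$ be an atom on which they differ, and let $R$ be the separating conjunction of the other atoms. Then $G=A_0\uplus B_0=A_1\uplus B_1$, where $A_0\ne A_1$, $A_b\in\mathsf{FP}(L)$, and $B_b\in\mathsf{FP}(R)$. Add variables so that all locations are named, each cell by a variable of the matching sort.

Let $Q_1z_1\dots Q_mz_m.\,\chi$ be a quantified boolean formula with $\chi$ over $\land$ and $\neg$. Let $(s,h)$ be the union of $m$ copies of our model that share only $\mathsf{nil}$. Superscripts indicate the copy, and footprints refer to $(s,h)$.

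For $X\subseteq\mathrm{dom}(h)$, let $[X]$ be the separating conjunction of points-to atoms describing $h|_X$, with $[\emptyset]=\mathsf{emp}$. Its only footprint is $X$. Hence the footprints of
$$\psi\land\neg\bigl((\psi\land\neg[X])\land\neg[Y]\bigr)$$
are $\mathsf{FP}(\psi)\cap\{X,Y\}$. This gives constant-size formulae $\hat L^i$ and $\hat R^i$ whose sets of footprints are exactly $\{A^i_0,A^i_1\}$ and $\{B^i_0,B^i_1\}$.

Represent an assignment $v\in\{0,1\}^j$ by
$$X_v=A^1_{v_1}\cup\dots\cup A^j_{v_j}\cup G^{j+1}\cup\dots\cup G^m.$$
For fixed $j$, these sets are distinct and are the footprints of $U_j\triangleq\hat L^1\ast\dots\ast\hat L^j\ast[G^{j+1}\cup\dots\cup G^m]$.

Obtain $\theta_m$ from $\chi$ by translating $\neg\psi$ to $U_m\land\neg\psi$, and $z_i$ to $U_m$ with $\hat L^i$ replaced by $[A^i_1]$. Then define
$$\theta_{j-1}\triangleq\begin{cases}\hat R^j\ast\theta_j&\text{if }Q_j=\exists,\\ U_{j-1}\land\neg\bigl(\hat R^j\ast(U_j\land\neg\theta_j)\bigr)&\text{if }Q_j=\forall.\end{cases}$$
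For $v\in\{0,1\}^{j-1}$, we have $B_b^j\subseteq X_v$ and $X_v\setminus B^j_b=X_{vb}$. So, by downward induction on $j$, a vector $v\in\{0,1\}^j$ has $X_v\in\mathsf{FP}(\theta_j)$ iff it satisfies $Q_{j+1}z_{j+1}\dots Q_mz_m.\,\chi$.

Let $E$ be the separating conjunction of all (dis)equalities true in $s$. Every model of the polynomial-size formula $E\ast([\mathrm{dom}(h)]\land\theta_0)$ is a renaming of $(s,h)$. By invariance, this formula is satisfiable iff the quantified formula is true. ∎

*Proof (Lemma 2).* Let the atom be $\alpha(\bar x)$, and let $K=F\cap F'$. Let $\pi$ swap $K$ with fresh locations and fix all others. By assumption, $\pi$ leaves the cells of the symmetric difference unchanged, including their contents. Interpret new variables $\bar x'$ as $\pi(s(\bar x))$. The heap $h|_{F\cup F'}\uplus\pi(h|_K)$ has the two decompositions $(F,\pi F')$ and $(F',\pi F)$ for $\alpha(\bar x)\ast\alpha(\bar x')$. ∎

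*Proof (Theorem 2).* Expanding the contracts gives a BSL formula, so Lemma 1 applies. Guessing a small model and recursively trying all splits takes polynomial space.

The subformulae of a fixed contract have boundedly many footprints, computable bottom-up in polynomial time. So decompositions can be verified in polynomial time. From now on, let $\Gamma$ be unambiguous. Then $\mathsf{MC}(\Gamma)\in\mathsf{UP}$.

*Membership.* Define a symbolic heap $\mathsf{sk}(\psi)$ by replacing each $\psi_1\land\psi_2$ and $\psi_1\land\neg\psi_2$ in $\psi$ by $\psi_1$, recursively. Then $\psi$ entails $\mathsf{sk}(\psi)$.

Guess a small model and evaluate the formula top-down. Atoms and boolean connectives are evaluated directly. For $\psi_1\ast\psi_2$ on a set $X$, ask the oracle whether $h|_X$ satisfies $\mathsf{sk}(\psi_1)\ast\mathsf{sk}(\psi_2)$. If not, return false. Otherwise, guess the decomposition, aborting on a wrong guess, and evaluate each $\psi_i$ on the cells given to $\mathsf{sk}(\psi_i)$.

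Any split witnessing $\psi_1\ast\psi_2$ refines to a decomposition, so it is the split just tested. Each subformula is evaluated once, so the running time is polynomial.

*Hardness.* Let $L\in\mathsf{NP}^{\mathsf{MC}(\Gamma)}$. Positive oracle answers have certificates. Thus $u\in L$ iff some polynomial-time verifier accepts $u$ together with a polynomial-size certificate and $m$ queries of size at most $m$, all of which are negative instances of $\mathsf{MC}(\Gamma)$. Here $m$ is polynomial in $|u|$, and unused slots hold a fixed negative query. We may assume that queries are well-formed and contain no unsatisfiable contract, since other queries need no oracle.

We first make the formula of a query independent of the query. Fix a *dummy* model for each built-in atom symbol and each satisfiable contract. Let $\Sigma$ be the separating conjunction of $m$ instances of each of these, and of one extra atom for each kind of list. Let $M$ be $m$ plus the total size of the dummies of all these instances. Let $H$ be the separating conjunction of $M$ points-to atoms of each kind. All argument positions in $\Sigma$ and $H$ hold distinct variables.

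From a query $q$, compute a model $(s_q,h_q)$ as follows.

1. Start with the model of $q$, and interpret some atoms of $\Sigma$ as the atoms of $q$.
2. Give each unused instance its dummy model on fresh locations.
3. Give the three extra lists models on fresh locations, with empty inner lists, so that there are exactly $M$ cells of each kind.
4. Interpret the variables of $H$ so that $H$ describes the resulting heap.

The pieces share only $\mathsf{nil}$, and footprints are reachable from arguments. So each atom can cover only cells of its own piece, and $(s_q,h_q)\models\Sigma$ iff $q$ is positive. Moreover, $h_q$ is the only heap satisfying $H$ under $s_q$. Hence $H\land\neg\Sigma$ has a model with the same equalities among its variables and $\mathsf{nil}$ as $s_q$ iff $q$ is negative.

Take $m$ copies $H^i\land\neg\Sigma^i$ with disjoint variables. The Cook–Levin construction gives a propositional formula, with auxiliary variables, stating that the equality patterns of the copies are those of $s_{q_1},\dots,s_{q_m}$ for some queries and certificate that the verifier accepts with $u$. Turn it into a formula $\Phi$ over the empty heap. Write pattern bits as atoms $x=y$, auxiliary bits as $z=\mathsf{nil}$ for fresh $z$, and negation as $\mathsf{emp}\land\neg(\cdot)$. Models of the copies can be placed on disjoint locations, so
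$$\Phi\ast(H^1\land\neg\Sigma^1)\ast\dots\ast(H^m\land\neg\Sigma^m)$$
is satisfiable iff $u\in L$. ∎

## C Encoding Correctness

*Proof (Lemma 3).* The heap consists of the following disjoint parts:

- a key for each $(p,t)$ with $\lambda(t)=\ell(p)$;
- for each $p$, a selector of type $\mathsf{sel}_{\ell(p)}$ with address $p$, storing these keys ($\mathsf{nil}$ for other tiles), $y_d=\sigma_dp$, $w_d=\sigma_d^{-1}p$, and $z=\sigma_1\sigma_2p$;
- for each $(p,d,c)$, a token of type $\mathsf{tok}_{d,c}$ with payload $o_d(p)$.

Since $\sigma_1$ and $\sigma_2$ commute, $o_d(p)=i_d(\sigma_dp)$.

The symbolic heap has one instance of $\gamma_t$ for each key $(p,t)$. Its arguments name this key, the selector $p$, the outgoing tokens $(p,d,\mathsf{out}_d(t))$, and the incoming tokens $(\sigma_d^{-1}p,d,c)$ for $c\ne\mathsf{in}_d(t)$.

A decomposition is a choice of active instances covering each record exactly once. For selectors, this means choosing one tile $\tau(p)$ with label $\ell(p)$ at each position. Writing $\mathbf 1[\cdot]$ for the indicator, the token $(p,d,c)$ is then covered
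$$\mathbf 1[\mathsf{out}_d(\tau(p))=c]+\mathbf 1[\mathsf{in}_d(\tau(\sigma_dp))\ne c]$$
times. This is 1 for every $c$ iff the two colours agree. ∎

*Proof (Lemma 4).* The footprints of built-in atoms and the keys of instances do not depend on the decomposition. Reject if one of them is missing or two overlap. Otherwise, remove them.

Reject unless the remaining heap is a disjoint union of selectors and tokens. Such a partition is unique: the records are the connected components of the $\mathsf{next}$-edges between the remaining cells, and their lengths give their types. Let $P$ be the set of selector addresses, labelled by their types. The payloads $o_d(p)$ and $i_d(p)$ are read from the heap.

In a decomposition, each active instance covers exactly one selector, and each selector $p$ is covered by an instance of some $\gamma_t$. Put $\tau(p)=t$. Then $\lambda(t)=\ell(p)$. The key of this instance is the address $k_t$ stored in $p$, and different instances have different keys. So $\tau$ determines the active instances, and thus the decomposition, in polynomial time.

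It remains to define the rest of the board from the heap alone. Fix $p$ and $d$. Let $n_c$ be the number of tokens of type $\mathsf{tok}_{d,c}$ with payload $o_d(p)$. Call $q\in P$ the *partner* of $(p,d)$ if $i_d(q)=o_d(p)$. There is at most one, namely the second component of $o_d(p)$. If a partner $q$ exists and all $n_c$ equal 1, set $\sigma_dp=q$. Otherwise, let the boundary colour be a colour $c$ maximising $n_c$.

Each $\sigma_d$ is injective, since $p$ is the first component of $i_d(\sigma_dp)$. Comparing third components gives
$$\sigma_2\sigma_1p=y_2(\sigma_1p)=z(p)=y_1(\sigma_2p)=\sigma_1\sigma_2p$$
whenever both ends are defined. So we have a board.

Finally, we check that $\tau$ is a tiling. A token counted by $n_c$ can be covered only as an outgoing token at $p$, or as an incoming token at the partner. Without a partner, $n_c=\mathbf 1[\mathsf{out}_d(\tau(p))=c]$, so the boundary colour is correct. With a partner $q$,
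$$n_c=1+\mathbf 1[\mathsf{out}_d(\tau(p))=c]-\mathbf 1[\mathsf{in}_d(\tau(q))=c].$$
If all $n_c$ equal 1, the two colours agree. Otherwise, the unique maximum is at $c=\mathsf{out}_d(\tau(p))$, so the boundary colour is again correct. ∎

## D Computations on Tori

*Proof (Lemma 5).* We describe configurations on $\mathbb Z^2$ by rules checkable in $3\times3$ windows. Such rules give Wang tiles in the standard way: tiles are the valid windows, and colours are the overlaps of adjacent windows. Tilings correspond bijectively to valid configurations, with the same periods.

*Frames.* Let $W$ be Robinson's tile set [18]. It has no periodic tiling. It tiles a square of side $2^{k+1}-1$ by four tiled squares of side $2^k-1$ and a central cross, so a tiled $N\times N$ square can be computed in time polynomial in $N$.

A *frame* assigns to each $(i,j)$ a tile of $W$ and bits $V,H,S,S'$, subject to these rules.

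- **(F1)** $V$ depends only on $i$, and $H$ only on $j$. If $V_i=1$, a *wall* separates columns $i-1$ and $i$. Likewise, $H_j=1$ separates rows $j-1$ and $j$.
- **(F2)** Adjacent tiles of $W$ match unless a wall separates them.
- **(F3)** $S(i,j)=S(i+1,j+1)$ unless $V_{i+1}=1$ or $H_{j+1}=1$. If $V_i=1$ and $H_j=0$, then $S(i,j)=1$. If $V_{i+1}=1$, then $S(i,j)=0$.
- **(F4)** $S'$ obeys (F3) with the axes exchanged.

By (F2), a periodic frame has a wall. Suppose that it has only vertical walls, and let $i<i'$ be consecutive ones. Then (F3) propagates $S=1$ diagonally from column $i$ to column $i'-1$, where $S=0$. This is a contradiction, and (F4) excludes the symmetric case. Hence the walls of a periodic frame cut the plane into finite rectangles, which we call *rooms*.

For $N\ge2$, we get a frame on $\mathbb Z_N^2$ with walls only at $i=0$ and $j=0$. Take a square tiled by $W$, and set $S=\mathbf 1[j>i]$ and $S'=\mathbf 1[i>j]$ for $0\le i,j<N$. Let $T_1$ be the tile set of frames, with crossings the tiles having $V=H=1$ at the centre. This proves claim 4.

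*Computations.* Fix a one-tape machine for $A$ with the following behaviour on a tape $u\#\#\cdots$, for any $u\in\{0,1,\#\}^*$. It has at most one accepting run. It accepts iff the prefix $w$ before the first $\#$ is in $A$, and it runs in time polynomial in $|w|$. Any UP machine can be converted to this form by erasing later cells before using them. Let the accepting state idle forever.

Extend a frame by a *letter* from $\{0,1,\#\}$ and an *entry* at each point. An entry is a tape symbol, possibly together with an applicable transition, which marks the head. In each room, require the following.

- In the bottom row, tape symbols equal letters. Exactly the leftmost entry carries a transition, and it starts in the initial state.
- Each further row results from the one below by executing its transition and choosing the next one. The head never crosses a wall.
- The transition in the top row starts in the accepting state.

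These rules are local. The valid fillings of a room with bottom word $u$ correspond bijectively to the accepting runs on $u\#\#\cdots$ that fit in the room. So there is at most one.

Let $T_0$ be the resulting tile set, and let $\lambda_0$ return the frame symbol and the letter at the centre. On a torus, every point lies in a room, which proves claim 1.

For claim 2, take $N$ larger than $|w|+1$ plus the running time bound. Use the one-room frame above, with the letters $w\#^{N-|w|}$ in every row.

For claim 3, first check that the labels form a frame. Then, for each room, ask the oracle whether its input is in $A$. If so, guess the accepting run, aborting on a wrong guess, and check that it fits. A negative answer or a failed check means that no tiling exists. Otherwise, the runs form the tiling. ∎
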